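\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\par\nobreak}
\newcommand{\claim}[1]{\par\smallskip\noindent\textbf{Claim #1:}}
\newcommand{\pfclaim}[1]{\par\noindent\emph{Proof of Claim #1:}}

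\title[Lower Bounds for Stochastic Proximal Estimators]{Pointwise Lower Bounds and a Rate Gap for Stochastic Proximal Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how far the linear rate of Morales, P\'erez-Aros and Vilches for the barycentric proximal estimator $m_\delta$ can be improved. Let $f$ be lower semicontinuous and $\rho$-weakly convex, with a domain of nonempty interior, and let $0<\lambda<1/\rho$. With no smoothness assumption, we prove that the supremum over $x$ of the lower limit of $\|m_\delta(x)-\prox_{\lambda f}(x)\|/\delta$ as $\delta\downarrow0$ equals $\lambda/2$ times the Lipschitz constant of $\log\det\nabla\prox_{\lambda f}$. This number, which may be infinite, vanishes only for quadratic functions. Locally there is a gap. If the error is $o(\delta)$ at every point of a connected open set, then it is either of exact order $\delta^2$ almost everywhere in that set or exponentially small throughout it. The order $\delta^2$ occurs in every dimension $n\ge2$. Both results come from a regularity theorem that turns pointwise information on the error into a Monge--Amp\`ere equation.
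\end{abstract}

\maketitle

\section{Introduction}

The proximal mapping is the basic step of many methods in nonsmooth optimization, and often the expensive one. When only values of the objective are available, the minimization that defines it can be replaced by an average. Throughout the paper we assume:
\begin{itemize}
\item[(H)] $f\colon\R^n\to\R\cup\{+\infty\}$ is proper, lower semicontinuous and $\rho$-weakly convex, $\dom f$ has nonempty interior, and $0<\lambda<1/\rho$.
\end{itemize}
Here $1/0=+\infty$, and we write $\mu:=1/\lambda-\rho$. For $\delta>0$, the \emph{barycentric estimator} of $\prox_{\lambda f}(x)$ is
\[
m_\delta(x):=\frac{\E_{Y\sim\mathcal N(x,\delta\lambda I)}\big[Ye^{-f(Y)/\delta}\big]}{\E_{Y\sim\mathcal N(x,\delta\lambda I)}\big[e^{-f(Y)/\delta}\big]}.
\]
For the indicator of a convex set $C$ and $\lambda=1$, it is the estimator $p_\delta(x)=\E[Y\mid Y\in C]$ of $\proj_C(x)$. We study the error of these exact expectations, and do not consider sampling error.

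The estimator was proposed as a zeroth-order method in \cite{OHF} and extended in \cite{TFHO}. Morales, P\'erez-Aros and Vilches \cite{MPV} proved that its error is at most $\sqrt{n\delta/\mu}$; for convex $f$, a bound of this type goes back to Darbon and Langlois \cite{DL}. Contador, P\'erez-Aros and Vilches \cite{CPV} then found the best worst-case constant in this rate. It is also shown in \cite{MPV} that the error is at most $nL\delta/\mu^2$ when $\nabla^2f$ is $L$-Lipschitz, that it vanishes when $f$ is quadratic, and that projections onto convex sets with $C^{2,1}$ boundary are approximated at rate $O(\delta)$.

The lower bounds in \cite{MPV,CPV} come from particular functions, such as indicators of cones and half-spaces. They leave open what happens for a given $f$: \emph{which functions admit a better rate than $\delta$, and how much better can it be?}

\subsection*{Our contributions: an exact constant and a gap between rates}
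We answer both questions under (H) alone. All limits are taken as $\delta\downarrow0$ with $x$ fixed.

\noindent\textbf{(i) A lower bound for every function.} We prove the identity
\begin{equation}\label{eq:main}
\sup_{x\in\R^n}\,\liminf_{\delta\downarrow0}\frac{\|m_\delta(x)-\prox_{\lambda f}(x)\|}{\delta}
=\frac\lambda2\,\Lip\big(\log\det\nabla\prox_{\lambda f}\big)
\end{equation}
in $[0,+\infty]$, and the same identity with $\limsup$. The right-hand side is zero only if $f$ is quadratic. So every other function has a point at which the error is at least $c\delta$, with $c>0$, for all small $\delta$.

\noindent\textbf{(ii) A local gap.} Suppose that the error is $o(\delta)$ at each point of a connected open set $\Omega$. Then $f$ is analytic on $\prox_{\lambda f}(\Omega)$, and $\det(\nabla^2f+I/\lambda)$ is constant there. Either the error has exact order $\delta^2$ at almost every point of $\Omega$, or $f$ is quadratic on $\prox_{\lambda f}(\Omega)$ and the error is exponentially small. Thus neither $\delta^{3/2}$ nor $\delta^3$ can be the exact rate throughout an open set. An explicit convex function attains the rate $\delta^2$.

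\noindent\textbf{(iii) Examples and projections.} The word ``each'' in (ii) cannot be replaced by ``almost every'', and the constant in \eqref{eq:main} can be finite without a Lipschitz Hessian. We also show that, for every closed convex set $C$ with nonempty interior and every $x\notin C$, the error of $p_\delta(x)$ is at least $(1-o(1))\delta/d_C(x)$.

For smooth $f$, identity \eqref{eq:main} can be read off the classical Laplace expansion of a posterior mean (see, e.g., \cite{TK}). The termination of such formal expansions is studied in \cite{KO}. Our main task is to \emph{obtain} smoothness from a bound that holds, at each point, only along a sequence of values of $\delta$ depending on that point. Without uniformity in $x$, such a bound cannot be integrated.

We treat it instead as a maximum principle for the graph of the proximal mapping. Gradient graphs with constant Jacobian determinant are maximal spacelike submanifolds of a pseudo-Euclidean space (see \cite{Warren}), and our principle is a weak form of bounded mean curvature in that space. It is an analogue of Savin's viscosity solutions of the minimal surface system, which are smooth when sufficiently flat \cite{Savin}; see also \cite{Dimler}. We follow Savin's improvement of flatness, but need no flatness hypothesis. To remove it we use two-point comparisons in the manner of Ishii and Lions \cite{IL}, and the weak Harnack inequality as in the Evans--Krylov theorem. The comparisons replace the Bochner formula that is available for smooth maximal graphs \cite{Li}.

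Section~\ref{sec:prelim} fixes notation and states the classical results that we use. Section~\ref{sec:linear} proves \eqref{eq:main} and treats projections. Section~\ref{sec:gap} proves the gap theorem. Appendix~\ref{app:aux} contains two auxiliary lemmas, and Appendix~\ref{app:reg} contains the regularity argument.

\section{Mathematical Preliminaries}\label{sec:prelim}

We write $B_r(x)$ for an open ball, $B_r:=B_r(0)$, and $X[s]:=\langle Xs,s\rangle$ for a symmetric matrix $X$. A function is \emph{quadratic} if it is a polynomial of degree at most two. If $u$ is defined a.e.\ on $\R^n$ with values in $[-\infty,+\infty)$, then $\Lip(u)$ is the least Lipschitz constant of a real function equal to $u$ a.e., and $\Lip(u)=+\infty$ if there is no such Lipschitz function.

It is convenient to use the variable $\xi=x/\lambda$. Set
\[
G:=f+\frac1{2\lambda}\|\cdot\|^2,\qquad T(\xi):=\nabla G^*(\xi)=\prox_{\lambda f}(\lambda\xi),
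\]
where $G^*$ is the conjugate of the $\mu$-strongly convex function $G$. Then $y=T(\xi)$ if and only if $\xi\in\partial G(y)$, and
\begin{equation}\label{eq:coco}
\langle\xi-\xi',T(\xi)-T(\xi')\rangle\ge\mu\|T(\xi)-T(\xi')\|^2.
\end{equation}
Hence $T$ is Lipschitz, and $\nabla T$ is symmetric with $0\preceq\nabla T\preceq I/\mu$ a.e. Define
\[
J:=\log\det\nabla T,\qquad b_\delta(\xi):=\frac{m_\delta(\lambda\xi)-T(\xi)}{\delta}.
\]
The right-hand side of \eqref{eq:main} equals $\frac12\Lip(J)$. Because $\nabla T\preceq I/\mu$, the function $G^*$ is strongly convex on every ball where $J$ is essentially bounded.

The function $g_\xi(y):=G(y)+G^*(\xi)-\langle\xi,y\rangle$ vanishes at $T(\xi)$ and is at least $\frac\mu2\|y-T(\xi)\|^2$. Let $Z_\delta(\xi):=\int e^{-g_\xi/\delta}\,dy$, and let $\E_\xi$ denote expectation when $Y$ has density $e^{-g_\xi/\delta}/Z_\delta(\xi)$. Then $m_\delta(\lambda\xi)=\E_\xi[Y]$. We need two standard estimates.

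\begin{lemma}\label{lem:basic}
One has $\E_\xi[g_\xi(Y)]\le n\delta$. Moreover, for every $r>0$ there is $c>0$ such that, locally uniformly in $\xi$,
\[
\E_\xi\big[(1+\|Y\|^2)\mathbf 1_{\{\|Y-T(\xi)\|\ge r\}}\big]=O(e^{-c/\delta}).
\]
\end{lemma}
\begin{proof}
By convexity, $\delta^{-n}Z_\delta(\xi)=\int e^{-g_\xi(T(\xi)+\delta z)/\delta}\,dz$ is nonincreasing in $\delta$. Taking its logarithmic derivative gives the first bound. It also follows that $Z_\delta\ge\delta^nZ_1$ for $\delta\le1$. Together with the quadratic growth of $g_\xi$, this gives the second bound.
\end{proof}

Besides linear elliptic theory \cite{GT}, Laplace's method and the theorem on sums \cite{CIL}, we use the following results.

\begin{itemize}
\item[(R1)] (Caffarelli \cite{Caf}; see also \cite{Figalli}.) A strictly convex Alexandrov solution of $\det\nabla^2u=F$, with $F>0$ locally $\alpha$-H\"older and $0<\alpha<1$, is locally $C^{2,\alpha}$. If $F$ is constant, then $u$ is analytic \cite{Morrey}.
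\item[(R2)] (J\"orgens, Calabi and Pogorelov \cite{Calabi,Pog}.) A smooth convex function on $\R^n$ whose Hessian has constant positive determinant is quadratic.
\item[(R3)] (Calabi \cite{Calabi}; see also \cite[Section~3]{CNS}.) Let $u$ be smooth and convex on an open set, with $\det\nabla^2u$ a positive constant, and let $(u^{ij}):=(\nabla^2u)^{-1}$. With summation over repeated indices, $S:=u^{ia}u^{jb}u^{kc}u_{ijk}u_{abc}$ satisfies $u^{ij}S_{ij}\ge c_nS^2$ for some $c_n>0$.
\item[(R4)] (Krylov and Safonov; see \cite[Chapter~4]{CC}.) Fix $0<a\le1$ and put $\mathcal P(X):=\max\{\tr(AX):aI\preceq A\preceq I\}$. For continuous $u$, write $\mathcal P(\nabla^2u)\ge-c$ if $\mathcal P(\nabla^2k(\xi))\ge-c$ whenever $k\in C^2$ and $k-u$ has a local minimum at $\xi$. There are $q,C>0$, depending only on $n$ and $a$, such that $\mathcal P(\nabla^2u)\ge0$ and $u\le\bar u\in\R$ in $B_{2r}$ imply
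\[
\Big(\frac1{|B_r|}\int_{B_r}(\bar u-u)^q\Big)^{1/q}\le C\inf_{B_r}(\bar u-u).
\]
Moreover, the functions with $|u|\le1$ and $\mathcal P(\nabla^2(\pm u))\ge-1$ in $B_1$ are equicontinuous on compact subsets of $B_1$.
\item[(R5)] (Borell \cite{Borell}.) There is $c_0>0$ such that every nonconstant affine function $\zeta$ of a random vector with log-concave density satisfies $\E\exp(c_0|\zeta|/\E|\zeta|)\le2$.
\end{itemize}

\section{The Exact Constant in the Linear Rate}\label{sec:linear}

We begin with the local statement on which the rest of the paper depends.

\begin{theorem}\label{thm:local}
Assume \textup{(H)}. Let $U\subset\R^n$ be an open set on which $T$ is injective, and let $0\le K<+\infty$. The following are equivalent:
\begin{itemize}
\item[(a)] $\liminf_{\delta\downarrow0}\|b_\delta(\xi)\|\le K$ for every $\xi\in U$;
\item[(b)] $J$ agrees a.e.\ in $U$ with a locally Lipschitz function whose gradient has norm at most $2K$ a.e.;
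\item[(c)] $\limsup_{\delta\downarrow0}\|b_\delta(\xi)\|\le K$ for every $\xi\in U$.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly (c) implies (a). The main implication, from (a) to (b), is proved in Appendix~\ref{app:reg}. Here we assume (b) and prove (c).

By (R1), $G^*$ is locally $C^{2,3/4}$ in $U$, with positive definite Hessian. Fix $\xi\in U$ and put $y:=T(\xi)$ and $H:=\nabla T(\xi)$. Then $G$ is $C^{2,3/4}$ near $y$. For small $z$,
\[
g_\xi(y+H^{1/2}z)=\tfrac12\|z\|^2+h(z),\qquad\|\nabla^jh(z)\|\le C\|z\|^{11/4-j}\quad(j=0,1,2).
\]
Multiplying $h$ by a cutoff, we may assume that $h$ is compactly supported and $C^2$ on $\R^n$, that these bounds hold everywhere, and that $|h(z)|\le\|z\|^2/4$. By Lemma~\ref{lem:basic}, this changes the barycenter by an exponentially small amount. Let $W\sim\mathcal N(0,I)$.

\claim{1} $\delta\,b_\delta(\xi)=-H^{1/2}\,\E[\nabla h(\sqrt\delta W)]+O(\delta^{5/4})$.
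\pfclaim{1} Put $u:=h(\sqrt\delta W)/\delta$. Up to an exponentially small error,
\[
\delta\,b_\delta(\xi)=H^{1/2}\,\E[\sqrt\delta\,We^{-u}]/\E[e^{-u}].
\]
We have $|u|\le C\delta^{3/8}\|W\|^{11/4}$ and $|e^{-u}-1+u|\le u^2e^{\|W\|^2/4}$. Hence the denominator is $1+O(\delta^{3/8})$, and
\[
\E[\sqrt\delta\,We^{-u}]=-\sqrt\delta\,\E[Wu]+O(\delta^{5/4}).
\]
Gaussian integration by parts gives $\sqrt\delta\,\E[Wu]=\E[\nabla h(\sqrt\delta W)]$, which is $O(\delta^{7/8})$. The claim follows.

\claim{2} Let $\tilde J\colon\R^n\to\R$ be a $2K$-Lipschitz function equal to $J$ near $\xi$. Then $\Delta h(z)=\tilde J(\xi)-\tilde J(\xi+H^{-1/2}z)+O(\|z\|^{3/2})$ on $\R^n$.
\pfclaim{2} Only small $z$ need attention. Since $\nabla^2G$ is the inverse of $(\nabla T)\circ\nabla G$,
\[
\log\det(I+\nabla^2h(z))=J(\xi)-J\big(\nabla G(y+H^{1/2}z)\big).
\]
The left-hand side is $\Delta h(z)+O(\|z\|^{3/2})$. On the right-hand side, $\nabla G(y+H^{1/2}z)=\xi+H^{-1/2}z+O(\|z\|^{7/4})$. This proves the claim.

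\smallskip
By the heat equation and $\nabla h(0)=0$,
\[
\E[\nabla h(\sqrt\delta W)]=\int_0^\delta\frac1{2\sqrt\tau}\,\E[W\,\Delta h(\sqrt\tau W)]\,d\tau.
\]
Insert Claim~2, integrate by parts in $W$, and use Claim~1. We obtain
\[
b_\delta(\xi)=\frac1{2\delta}\int_0^\delta\E\big[\nabla\tilde J(\xi+\sqrt\tau H^{-1/2}W)\big]\,d\tau+O(\delta^{1/4}),
\]
which gives (c).
\end{proof}

On the whole space, no injectivity assumption is needed.

\begin{theorem}\label{thm:global}
Assume \textup{(H)}. Then \eqref{eq:main} holds, and it also holds with $\limsup$ in place of $\liminf$. The common value is zero if and only if $f$ is quadratic on $\R^n$. In particular, if $f$ is not quadratic, there are $x\in\R^n$ and $c,\delta_0>0$ such that
\[
\|m_\delta(x)-\prox_{\lambda f}(x)\|\ge c\,\delta\qquad\text{for all }0<\delta<\delta_0.
\]
\end{theorem}
\begin{proof}
If $T$ is injective, both identities follow from Theorem~\ref{thm:local} with $U=\R^n$.

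Suppose that $T$ is not injective. Then $G^*$ is not strictly convex, so $\Lip(J)=+\infty$. Also, some $\partial G(y_0)$ contains a nontrivial segment. This closed convex set contains no line, because $\dom f$ lies in no hyperplane. The line through the segment therefore leaves $\partial G(y_0)$ at some endpoint $\xi_0$. By Lemma~\ref{lem:kink}(ii), $\|b_\delta(\xi_0)\|\to+\infty$, so both identities hold again.

Finally, if $\Lip(J)=0$, then (R1) and (R2) show that $G^*$ is quadratic with positive definite Hessian. Hence $G$ and $f$ are quadratic. The converse is immediate.
\end{proof}

\begin{remark}
If $\nabla^2f$ is $L$-Lipschitz, then $\log\det\nabla^2G$ is $(nL/\mu)$-Lipschitz. Since $J=-(\log\det\nabla^2G)\circ T$, the constant in \eqref{eq:main} is at most $nL/(2\mu^2)$, in agreement with \cite[Theorem~4.1]{MPV}.
\end{remark}

The next example shows that this sufficient condition is not necessary.

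\begin{example}
Let $n=2$ and $\lambda=1$, and put
\[
f(y):=\varepsilon\chi(y)\,(y_1^3-3y_1y_2^2)\log\|y\|,\qquad f(0):=0,
\]
where $\chi$ is a smooth cutoff equal to $1$ near the origin. Choose $\varepsilon>0$ so that $\|\nabla^2f\|\le1/2$. The third derivatives of $f$ are unbounded. However, near the origin, $\Delta f=6\varepsilon(y_1^3-3y_1y_2^2)/\|y\|^2$ is Lipschitz, and the gradient of $\det\nabla^2f$ is $O(\|y\|\log^2\|y\|)$. Hence $\det\nabla^2G=1+\Delta f+\det\nabla^2f$ is Lipschitz, and the constant in \eqref{eq:main} is finite.
\end{example}

A lower bound of order $\delta$ may hold only on a null set, so the supremum in \eqref{eq:main} cannot be replaced by an essential supremum.

\begin{example}\label{ex:hyperplane}
Let $f(y):=\frac12\max\{y_1,0\}^2$ and $\lambda=1$. If $x_1\ne0$, then $f$ is quadratic near $\prox_f(x)$, and the error is exponentially small by Lemma~\ref{lem:basic}. If $x_1=0$, a direct integration shows that the error equals $(\sqrt2-1)\sqrt{\delta/\pi}$.
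\end{example}

\subsection{Projections onto Convex Sets}
For indicators there is an elementary lower bound at every exterior point. It shows that the half-space of \cite[Example~4.1]{MPV}, whose error is $\delta/d_C(x)+O(\delta^2)$, is asymptotically the most favorable set.

\begin{proposition}
Let $C\subset\R^n$ be closed and convex with nonempty interior, and let $x\notin C$. Then
\[
\liminf_{\delta\downarrow0}\frac{\|p_\delta(x)-\proj_C(x)\|}{\delta}\ge\frac1{d_C(x)}.
\]
\end{proposition}
\begin{proof}
Translate so that $\proj_C(x)=0$, and fix $z$ in the interior of $C$. The function $\ell(y):=-\langle x,y\rangle$ is nonnegative on $C$, and $\ell(z)>0$. The field $\ell(y)(z-y)e^{-\|y-x\|^2/(2\delta)}$ has nonpositive outward flux through $\partial C$. Hence the divergence theorem gives
\[
\ell(z)-(n+1)\E_x[\ell(Y)]\le\frac1\delta\,\E_x\big[\ell(Y)\langle z-Y,Y-x\rangle\big].
\]
On $C$ we have $\langle z-y,y-x\rangle\le\ell(z)+\|z\|\|y\|$. By Lemma~\ref{lem:basic}, for every $r>0$,
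\[
\ell(z)\le\frac{\E_x[\ell(Y)]}{\delta}\big(\ell(z)+r\|z\|+(n+1)\delta\big)+o(1).
\]
So $\liminf\E_x[\ell(Y)]/\delta\ge1$. It remains to note that $\E_x[\ell(Y)]\le d_C(x)\|p_\delta(x)\|$.
\end{proof}

\section{Rates Beyond the Linear One}\label{sec:gap}

On a proper open subset of $\R^n$, nonquadratic functions can beat the linear rate. We now describe all the ways in which this can happen.

\begin{theorem}\label{thm:gap}
Assume \textup{(H)}. Let $\Omega\subset\R^n$ be nonempty, open and connected, and put $V:=\prox_{\lambda f}(\Omega)$. Exactly one of the following holds.
\begin{itemize}
\item[(a)] There is $x\in\Omega$ with $\limsup_{\delta\downarrow0}\|m_\delta(x)-\prox_{\lambda f}(x)\|/\delta>0$.
\item[(b)] The set $V$ is open, $G$ is analytic and not quadratic on $V$, and $\det\nabla^2G$ is constant on $V$. For $x\in\Omega$ and $y=\prox_{\lambda f}(x)$,
\begin{equation}\label{eq:second}
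m_\delta(x)-y=-\frac{\delta^2}{24}\,\nabla^2G(y)^{-1}\nabla S(y)+O(\delta^3),
\end{equation}
where $S:=G^{ia}G^{jb}G^{kc}G_{ijk}G_{abc}$. The coefficient of $\delta^2$ is nonzero on an open subset of $\Omega$ of full measure.
\item[(c)] The set $V$ is open, $f$ is quadratic on $V$, and for every $x\in\Omega$ the error is $O(e^{-c/\delta})$ with some $c=c(x)>0$.
\end{itemize}
\end{theorem}
\begin{proof}
The three cases exclude one another. Suppose that (a) fails, so that $b_\delta(\xi)\to0$ for every $\xi\in U:=\Omega/\lambda$. By Lemma~\ref{lem:kink}(i), $T$ is injective on $U$. Theorem~\ref{thm:local} with $K=0$ shows that $J$ is constant on $U$. By (R1), $T$ is an analytic diffeomorphism from $U$ onto $V$. Thus $G$ is analytic on the connected open set $V$, and $\det\nabla^2G$ is constant there.

\claim{1} Expansion \eqref{eq:second} holds.
\pfclaim{1} Put $F_\delta:=\log\big((2\pi\delta)^{-n/2}Z_\delta\big)$. Since $\nabla_\xi g_\xi(y)=T(\xi)-y$, we have $\nabla F_\delta=b_\delta$. Laplace's method \cite[Theorem~7.7.5]{Hor} and Lemma~\ref{lem:basic} give, locally uniformly in $U$ and with continuous coefficients,
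\[
F_\delta=\tfrac12J+\delta a_1+O(\delta^2),\qquad b_\delta=c_0+\delta c_1+O(\delta^2).
\]
Integrating $\nabla F_\delta=b_\delta$ along segments yields $c_0=\frac12\nabla J=0$ and $c_1=\nabla a_1$. In linear coordinates in which $\nabla^2G(y)=I$ at $y=T(\xi)$, the coefficient $a_1$ is
\[
a_1(\xi)=-\tfrac18G_{iikk}+\tfrac18G_{iik}G_{jjk}+\tfrac1{12}G_{ijk}G_{ijk}.
\]
Differentiating the constant function $\log\det\nabla^2G$ once and twice gives $G_{iik}=0$ and $G_{iikk}=G_{ijk}G_{ijk}=S$ at $y$. Therefore $a_1=-\frac1{24}S\circ T$. As $\nabla T(\xi)=\nabla^2G(y)^{-1}$, the claim follows.

\smallskip
If $S$ is not constant on $V$, then the analytic map $\nabla S$ vanishes only on a relatively closed null set, and (b) holds. If $S$ is constant, then (R3) forces $S=0$, so $G$ is quadratic on $V$. The density of $Y$ is then proportional, near $y$, to a Gaussian density centered at $y$. Lemma~\ref{lem:basic} gives (c).
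\end{proof}

For $n=1$, a constant determinant makes $G$ quadratic, so (b) is impossible. The following example shows that (b) occurs in every other dimension.

\begin{example}
Let $D\subset\R^2$ be the closed disc with center $(0,2)$ and radius $1$, and set
\[
G(y):=\frac{y_1^2}{2y_2}+\frac{y_2^3}{6}\quad\text{on }D,\qquad G:=+\infty\quad\text{outside }D.
\]
On $D$ we have $\det\nabla^2G=1$ and $0<\tr\nabla^2G\le5$, so $\nabla^2G\succeq I/5$. Take $\lambda=5$. Then $f:=G-\frac1{10}\|\cdot\|^2$ is convex and satisfies (H).

On the line $y_1=0$, a direct computation gives $S=4/y_2^3$. This formula holds everywhere, because the shear $(y_1,y_2)\mapsto(y_1+ay_2,y_2)$ changes the expression for $G$ only by a linear function. The proof of Claim~1 above applies on $\Omega:=5\nabla G(\operatorname{int}D)$ and gives
\[
m_\delta(x)-y=\frac{y}{2y_2^6}\,\delta^2+O(\delta^3),\qquad y=\prox_{5f}(x),\quad x\in\Omega.
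\]
For $n>2$, let $f$ be independent of the remaining variables.
\end{example}

We finish with a bound on the size of the set where the linear rate cannot be improved. By Example~\ref{ex:hyperplane}, the dimension $n-1$ is optimal.

\begin{corollary}
Assume \textup{(H)}, and suppose that $f$ is not quadratic. Then the closure of the set
\[
\Big\{x:\ \limsup_{\delta\downarrow0}\|m_\delta(x)-\prox_{\lambda f}(x)\|/\delta>0\Big\}
\]
has positive $(n-1)$-dimensional Hausdorff measure.
\end{corollary}
\begin{proof}
Otherwise the complement of this closure is open, connected and of full Lebesgue measure. By Theorem~\ref{thm:gap}, $J$ is then constant a.e. This contradicts Theorem~\ref{thm:global}.
\end{proof}

\appendix
\section{Auxiliary lemmas}\label{app:aux}

The first lemma deals with points where $T$ fails to be injective.

\begin{lemma}\label{lem:kink}
Assume \textup{(H)}. Suppose that $T(\xi_0)=T(\xi_1)=y_0$ and $w:=\xi_0-\xi_1\ne0$.
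\begin{itemize}
\item[(i)] One has $\liminf_{\delta\downarrow0}\langle w,b_\delta(\xi_0)-b_\delta(\xi_1)\rangle>0$.
\item[(ii)] If $\xi_0+\theta w\notin\partial G(y_0)$ for every $\theta>0$, then $\langle w,b_\delta(\xi_0)\rangle\to+\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\zeta(y):=\langle w,y-y_0\rangle/\delta$. For $\xi=\xi_1+\theta w$ with $0\le\theta\le1$, we have $T(\xi)=y_0$, $g_\xi=g_{\xi_1}-\theta\delta\zeta$ and $\langle w,b_\delta(\xi)\rangle=\E_\xi[\zeta]$.

(i) The derivative of $\E_\xi[\zeta]$ in $\theta$ is $\operatorname{Var}_\xi(\zeta)$. So it suffices to bound this variance from below, uniformly in $\theta$ and in small $\delta$. Choose $z\in\dom f$ with $a:=\langle w,z-y_0\rangle\ne0$, and put $R(y):=(1-\delta)y+\delta z$. By convexity, $g_\xi(R(y))\le g_\xi(y)+\delta g_\xi(z)$. Hence there is $c>0$ such that $\mathbb P_\xi(R(A))\ge c\,\mathbb P_\xi(A)$ for all Borel sets $A$, all $\theta$ and all $\delta\le1/2$.

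Let $\bar\zeta:=\E_\xi[\zeta]$ and $A:=\{|\zeta-\bar\zeta|\le|a|/4\}$. We have
\[
\zeta\circ R-\bar\zeta=a+(1-\delta)(\zeta-\bar\zeta)-\delta\bar\zeta,
\]
and $\delta\bar\zeta\to0$ uniformly in $\theta$ by Lemma~\ref{lem:basic}. So $R(A)$ is disjoint from $A$ for small $\delta$. It follows that $1-\mathbb P_\xi(A)\ge c/(1+c)$, which bounds the variance from below.

(ii) Since $g_{\xi_0}+\delta\zeta=g_{\xi_1}\ge0$, Lemma~\ref{lem:basic} gives $\E_{\xi_0}[\max\{-\zeta,0\}]\le n$. Suppose that $\E_{\xi_0}[\zeta]$ is bounded above along a sequence $\delta\to0$. Then $\E_{\xi_0}|\zeta|$ is bounded along it. By (R5), there is a fixed $\theta>0$ with $\E_{\xi_0}[e^{\theta\zeta}]\le2$ along the sequence.

On the other hand, the convex function $g_{\xi_0}-\theta\langle w,\cdot-y_0\rangle$ takes a negative value, because $\xi_0+\theta w\notin\partial G(y_0)$. Its domain has nonempty interior, so it is at most $-c<0$ on some ball $B$. Thus $\E_{\xi_0}[e^{\theta\zeta}]\ge|B|\,e^{c/\delta}/Z_1(\xi_0)\to+\infty$, a contradiction.
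\end{proof}

The second lemma is linear algebra. For $s=(s_\xi,s_y)\in\R^n\times\R^n$, put $Q(s):=\langle s_\xi,s_y\rangle$, and let $Q(s,s')$ be the associated symmetric bilinear form. It has signature $(n,n)$. A subspace is \emph{positive} if $Q$ is positive definite on it. Let $\mathcal M$ be the compact set of matrices
\[
M=\begin{pmatrix}A&tI\\ tI&B\end{pmatrix}\succeq0,\qquad t\ge0,\quad\tr M=1.
\]
The letters $A,B,t$ will always refer to this block form.

\begin{lemma}\label{lem:algebra}
\leavevmode
\begin{itemize}
\item[(i)] For every $M\in\mathcal M$ there are an $n$-dimensional positive subspace $E$ and finitely many vectors $w_j$ with $Q(w_j)=0$ such that
\[
M=t\sum_{i=1}^ne_ie_i^\top+\sum_jw_jw_j^\top
\]
for every $Q$-orthonormal basis $(e_i)$ of $E$. Moreover, $t^2I\preceq A\preceq I$.
\item[(ii)] Let $E$ and $E'$ be positive subspaces of maximal dimension in a subspace $F\subset\R^{2n}$. They have $Q$-orthonormal bases $(e_i)$ and $(e_i')$ with $Q(e_i-e_i')\le0$ for all $i$.
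\end{itemize}
\end{lemma}
\begin{proof}
(i) If $t=0$, diagonalize the two blocks and take any $E$. If $t>0$, then $0\prec B\preceq I$ and $A\succeq t^2B^{-1}$. Let $(u_i)$ be an orthonormal eigenbasis of $B$, with eigenvalues $\beta_i$, and put $e_i:=(\sqrt{t/\beta_i}\,u_i,\sqrt{\beta_i/t}\,u_i)$. These vectors are $Q$-orthonormal. The matrix $M-t\sum e_ie_i^\top$ has $A-t^2B^{-1}\succeq0$ as its only nonzero block, and diagonalizing this block gives the $w_j$. An orthogonal change of basis does not alter $\sum e_ie_i^\top$.

(ii) By the singular value decomposition, choose the bases so that $Q(e_i,e_k')=0$ for $i\ne k$ and $\sigma_i:=Q(e_i,e_i')\ge0$. The vector $e_i'-\sigma_ie_i\in F$ is $Q$-orthogonal to $E$. By maximality, its value $1-\sigma_i^2$ under $Q$ is nonpositive. Hence $Q(e_i-e_i')=2-2\sigma_i\le0$.
\end{proof}

\section{Proof of the main implication in Theorem \ref{thm:local}}\label{app:reg}

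We assume (a) and prove (b). Points of $\R^{2n}$ are written $p=(\xi,y)$ and $p'=(\xi',y')$.

\step{Step 1: A maximum principle for the graph.}
Consider a continuous map from an open subset of $\R^n$ to $\R^n$, with graph $\Gamma$, and let $t_0\ge0$. We say that the map has \emph{property $P(K,t_0)$} if the following holds. Whenever $\Psi$ is $C^2$ near $p\in\Gamma$ and $\Psi|_\Gamma$ has a local minimum at $p$, there is $M\in\mathcal M$ with $t\ge t_0$ and
\begin{equation}\label{eq:test}
\tr\big(M\nabla^2\Psi(p)\big)\ge-2Kt\,\|\nabla_y\Psi(p)\|.
\end{equation}

\claim{1} The map $T|_U$ has property $P(K,0)$. Moreover, at each point $p$ of its graph, a single matrix $M(p)$ works for all $\Psi$.
\pfclaim{1} By invariance of domain, $V:=T(U)$ is open and $(T|_U)^{-1}$ is continuous. This inverse is a selection of $\partial G$. So $G\in C^1(V)$ and $\nabla G=(T|_U)^{-1}$.

Fix $p=(\xi,y)\in\Gamma$, and choose $\chi\in C_c^\infty(V)$ with $0\le\chi\le1$ and $\chi=1$ near $y$. For $Y\in V$, put $\Xi:=(\nabla G(Y)-\xi,\,Y-y)$, so that $p+\Xi\in\Gamma$. Integration by parts gives $\E_\xi[\psi(Y)\,\Xi_\xi]=\delta\,\E_\xi[\nabla\psi(Y)]$ for $\psi\in C_c^1(V)$. Writing $\chi$ for $\chi(Y)$ and using Lemma~\ref{lem:basic}, we get
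\[
\E_\xi[\chi\,\Xi_\xi]=o(\delta),\quad\E_\xi[\chi\,\Xi_y]=\delta b_\delta(\xi)+o(\delta),\quad\E_\xi[\chi\,\Xi_\xi\Xi_y^\top]=\delta I+o(\delta).
\]
In particular, $\Sigma_\delta:=\E_\xi[\chi\,\Xi\Xi^\top]$ satisfies $\tr\Sigma_\delta\ge2n\delta+o(\delta)$. By (a), there is a sequence $\delta\to0$ along which
\[
\limsup\|b_\delta(\xi)\|\le K,\qquad\delta/\tr\Sigma_\delta\to t,\qquad\Sigma_\delta/\tr\Sigma_\delta\to M\in\mathcal M.
\]

Let $\Psi|_\Gamma$ have a local minimum at $p$, and let $\eta>0$. For $Y$ near $y$,
\[
0\le\langle\nabla\Psi(p),\Xi\rangle+\tfrac12\nabla^2\Psi(p)[\Xi]+\eta\|\Xi\|^2.
\]
The other values of $Y$ have exponentially small probability, and $\Xi$ is bounded on the support of $\chi$. Multiply by $\chi$, take expectations, and divide by $\tr\Sigma_\delta$. Passing to the limit along the sequence and then letting $\eta\to0$ gives \eqref{eq:test}. \qed

\claim{2} Let $\Gamma$ be the graph of a map with property $P(K,t_0)$. Let $\Theta$ be $C^2$ near $(p,p')\in\Gamma\times\Gamma$, and suppose that $\Theta|_{\Gamma\times\Gamma}$ has a local minimum there. For each $\eta>0$, there are symmetric matrices $X,X'$ and $M,M'\in\mathcal M$, with $t,t'\ge t_0$, such that
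\begin{gather*}
X[s]+X'[s']\le\nabla^2\Theta[(s,s')]+\eta(\|s\|^2+\|s'\|^2)\quad\text{for all }s,s'\in\R^{2n},\\
\tr(MX)\ge-2Kt\|\nabla_y\Theta\|,\qquad\tr(M'X')\ge-2Kt'\|\nabla_{y'}\Theta\|.
\end{gather*}
All derivatives of $\Theta$ are evaluated at $(p,p')$.
\pfclaim{2} The theorem on sums \cite[Theorem~3.2]{CIL} holds on locally compact sets. Apply it to two copies of the zero function on $\Gamma$. It provides $X,X'$ satisfying the first inequality, together with a sequence $(p_k,\ell_k,X_k)\to(p,\nabla_p\Theta,X)$, where $p_k\in\Gamma$ and
\[
0\le\langle\ell_k,s\rangle+\tfrac12X_k[s]+o(\|s\|^2)\qquad\text{as }s\to0\text{ with }p_k+s\in\Gamma.
\]
The same holds for $X'$ at $p'$. Apply \eqref{eq:test} at $p_k$ to the function $p_k+s\mapsto\langle\ell_k,s\rangle+\frac12X_k[s]+\|s\|^2/k$, and pass to the limit using the compactness of $\mathcal M$. \qed

\step{Step 2: Nondegeneracy.}
\claim{3} For each $\xi_0\in U$ there is $\kappa$ such that, for all $p,p'$ in the graph of $T$ over some ball centered at $\xi_0$,
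\begin{equation}\label{eq:bilip}
\|p-p'\|^2\le\kappa\,Q(p-p').
\end{equation}
\pfclaim{3} Let $\Gamma_0$ be the graph of $T$ over $\overline B_{2r}(\xi_0)\subset U$, and put $d=d(p,p'):=Q(p-p')^{1/2}$. By injectivity and \eqref{eq:coco}, $d>0$ when $p\ne p'$. Let $\omega$ be continuous on $[0,\infty)$ and smooth on $(0,\infty)$, with $\omega(0)=0$. Suppose that, for all distinct $p,p'\in\Gamma_0$,
\begin{equation}\label{eq:omega}
\omega(d)\ge0,\qquad\omega'(d)\ge0,\qquad\omega''(d)+K\omega'(d)\frac{\|\xi-\xi'\|}{d}\le-1.
\end{equation}
We first show that, over the smaller ball $\overline B_r(\xi_0)$,
\begin{equation}\label{eq:modulus}
\|\xi-\xi'\|\le C\big(\omega(d)+d^2\big).
\end{equation}

By compactness, we can choose $N>0$ so that $NQ(p-p_1)\ge4r$ whenever $p$ lies over $\partial B_{2r}(\xi_0)$ and $p_1$ lies over $\overline B_r(\xi_0)$. Fix such a $p_1$ and a unit vector $e$. For $L>0$ and $0\le\gamma\le1$, define on $\Gamma_0\times\Gamma_0$
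\begin{multline*}
\Theta_\gamma(p,p'):=L\omega(d)-\langle e,\xi-\xi'\rangle+N\big(Q(p-p_1)+Q(p'-p_1)\big)\\
-\gamma\big(\|p-p_1\|^2+\|p'-p_1\|^2\big).
\end{multline*}
We shall prove that $\Theta_0\ge0$ for a large $L$ independent of $e$ and $p_1$. Taking $p'=p_1$ then gives \eqref{eq:modulus}.

The function $\Theta_0$ is nonnegative when $p=p'$, and also when $\xi$ or $\xi'$ lies on $\partial B_{2r}(\xi_0)$. Suppose that it takes a negative value. Then, for small $\gamma>0$, the minimum of $\Theta_\gamma$ is attained at a pair $p\ne p'$ over the open ball. Apply Claim~2 there with $\eta=\gamma$. With $v:=(p-p')/d$, so that $Q(v)=1$, we obtain
\begin{multline}\label{eq:hess}
X[s]+X'[s']\le L\omega''(d)\,Q(v,s-s')^2+\frac{L\omega'(d)}{d}\big(Q(s-s')-Q(v,s-s')^2\big)\\
+2N\big(Q(s)+Q(s')\big)-\gamma\big(\|s\|^2+\|s'\|^2\big).
\end{multline}
Also, for a constant $C_1$ independent of $L,e,p_1$ and $\gamma$,
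\begin{equation}\label{eq:grad}
\|\nabla_y\Theta_\gamma\|+\|\nabla_{y'}\Theta_\gamma\|\le L\omega'(d)\frac{\|\xi-\xi'\|}{d}+C_1.
\end{equation}

Decompose $M$ and $M'$ by Lemma~\ref{lem:algebra}(i), with subspaces $E$ and $E'$. If $w\ne0$ and $Q(w)=0$, then \eqref{eq:hess} gives $X[w]<0$ and $X'[w]<0$. So $t=0$ would imply $\tr(MX)<0$, contrary to Claim~2. Thus $t>0$, and likewise $t'>0$. For any $Q$-orthonormal bases of $E$ and $E'$, it follows that
\begin{equation}\label{eq:lower}
\sum_{i=1}^n\big(X[e_i]+X'[e_i']\big)\ge-2K\big(\|\nabla_y\Theta_\gamma\|+\|\nabla_{y'}\Theta_\gamma\|\big).
\end{equation}

We now choose the bases. The $Q$-orthogonal complement $F$ of $v$ has signature $(n-1,n)$. Hence $E\cap F$ and $E'\cap F$ have dimension $n-1$, which is maximal for positive subspaces of $F$. Lemma~\ref{lem:algebra}(ii) provides bases $e_2,\dots,e_n$ and $e_2',\dots,e_n'$ of these subspaces with $Q(e_i-e_i')\le0$. Complete them by vectors $e_1\in E$ and $e_1'\in E'$. The vector $v-Q(v,e_1)e_1$ is $Q$-orthogonal to $E$, so its value $1-Q(v,e_1)^2$ under $Q$ is nonpositive. Thus $Q(v,e_1)^2\ge1$, and similarly $Q(v,e_1')^2\ge1$.

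Add \eqref{eq:hess} over the pairs $(e_1,0)$, $(0,e_1')$ and $(e_i,e_i')$, $i\ge2$. This bounds the sum in \eqref{eq:lower} from above by $2L\omega''(d)+4nN$. Together with \eqref{eq:grad} and \eqref{eq:omega}, we get
\[
0\le-2L+4nN+2KC_1,
\]
which is false for large $L$. This proves \eqref{eq:modulus}.

We apply \eqref{eq:modulus} twice, noting that $\max d\to0$ as $r\to0$. For $\omega(d)=\sqrt d$, the last expression in \eqref{eq:omega} is at most $(2Kr-\frac14)d^{-3/2}$. So \eqref{eq:omega} holds for small $r$, and $\|\xi-\xi'\|\le C_2\sqrt d$ near $\xi_0$. On a smaller ball, take $\omega(d)=d-d^{5/4}$. The last expression in \eqref{eq:omega} is now at most $-\frac5{16}d^{-3/4}+KC_2d^{-1/2}$, so \eqref{eq:omega} holds again. Hence $\|\xi-\xi'\|\le Cd$ near $\xi_0$. Since $\mu\|y-y'\|^2\le d^2$ by \eqref{eq:coco}, the claim follows. \qed

\smallskip
Fix $\xi_0$ and the ball given by Claim~3. For $p$ over this ball, use $\Psi=\kappa Q(\cdot-p)-\|\cdot-p\|^2$ in \eqref{eq:test}. It shows that $M(p)$ satisfies $t\ge t_0:=1/(n\kappa)$.

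Let $\mathcal S(K)$ be the class of gradient maps on balls that satisfy \eqref{eq:bilip} and have property $P(K,t_0)$. Near $\xi_0$, the map $T$ belongs to $\mathcal S(K)$. Members of this class are $\kappa$-Lipschitz, and their Jacobians are symmetric with eigenvalues in $[1/\kappa,\kappa]$ a.e. By Lemma~\ref{lem:algebra}(i), the matrices in \eqref{eq:test} satisfy $t_0^2I\preceq A\preceq I$, so we use (R4) with $a=t_0^2$.

The class has two further properties. First, the rescaling
\[
\Phi\mapsto\big(\Phi(\bar\xi+r\,\cdot)-\Phi(\bar\xi)\big)/r
\]
sends $\mathcal S(K)$ to $\mathcal S(rK)$. Second, a uniform limit of maps in $\mathcal S(K_j)$, with $K_j\to0$, belongs to $\mathcal S(0)$. To see this, make the minimum in \eqref{eq:test} strict by adding $\|\cdot-p\|^4$ to $\Psi$, and pass to the limit from nearby minimum points.

\step{Step 3: Differentiability when $K=0$.}
\claim{4} Every $\Phi\in\mathcal S(0)$ defined on $B_1$ is differentiable at $0$.
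\pfclaim{4} Let $\Gamma$ be the graph of $\Phi$ and $H:=\nabla\Phi$. Fix a unit vector $e$ and put $h:=H[e]$. For $\xi\in B_{1/2}$, $p=(\xi,\Phi(\xi))$ and $0<\varepsilon<1/(2\kappa)$, define
\[
h_\varepsilon(\xi):=\sup_{p'\in\Gamma}\Big(\frac4\varepsilon\langle e,y'-y\rangle-\frac4{\varepsilon^2}Q(p'-p)\Big).
\]
By \eqref{eq:bilip}, the expression in parentheses is negative unless $\|p'-p\|\le\kappa\varepsilon$. Therefore the supremum is attained, and
\begin{equation}\label{eq:heps}
h_\varepsilon(\xi)=4\max_{\|z\|\le\kappa}\Big\langle e-z,\frac{\Phi(\xi+\varepsilon z)-\Phi(\xi)}{\varepsilon}\Big\rangle.
\end{equation}
So $h_\varepsilon$ is continuous and bounded uniformly in $\varepsilon$. For any symmetric $\bar H\succ0$, the maximum of $4\langle e-z,\bar Hz\rangle$ is $\bar H[e]$, attained at $z=e/2$. Hence $h_\varepsilon\to h$ a.e.\ as $\varepsilon\to0$.

We show that $\mathcal P(\nabla^2h_\varepsilon)\ge0$. Suppose that $k-h_\varepsilon$ has a local minimum at $\xi$, and let $p'$ attain the supremum for this $\xi$. Then
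\[
\Theta(p,p'):=k(\xi)-\frac4\varepsilon\langle e,y'-y\rangle+\frac4{\varepsilon^2}Q(p'-p)
\]
has a local minimum on $\Gamma\times\Gamma$. Claim~2 gives $\tr(MX)\ge0$, $\tr(M'X')\ge0$ and
\[
X[s]+X'[s']\le\nabla^2k(\xi)[s_\xi]+\frac8{\varepsilon^2}Q(s-s')+\eta(\|s\|^2+\|s'\|^2).
\]
Decompose $M$ and $M'$, and choose the bases by Lemma~\ref{lem:algebra}(ii) with $F=\R^{2n}$. Add the last inequality over the pairs $(e_i,e_i')$, $(w_j/\sqrt t,0)$ and $(0,w_j'/\sqrt{t'})$. Each term $Q(s-s')$ is nonpositive, so
\[
0\le\frac{\tr(MX)}t+\frac{\tr(M'X')}{t'}\le\frac{\tr(A\nabla^2k(\xi))}t+\frac{2\eta}{t_0}.
\]
Letting $\eta\to0$ gives $\mathcal P(\nabla^2k(\xi))\ge0$.

Let $\bar h(r)$ be the essential supremum of $h$ on $B_r$, and take $r<1/4$. For almost every pair $(\xi,z)$, the difference quotient in \eqref{eq:heps} equals $\bar Hz$, where $\bar H$ is the average of $H$ along a segment. By Fubini's theorem and continuity, $h_\varepsilon\le\bar h(3r)$ on $B_{2r}$ whenever $\kappa\varepsilon<r$. Apply (R4) to $h_\varepsilon$ and let $\varepsilon\to0$. We obtain
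\[
\Big(\frac1{|B_r|}\int_{B_r}\big(\bar h(3r)-h\big)^q\Big)^{1/q}\le C\big(\bar h(3r)-\bar h(r)\big).
\]
The function $\bar h$ is monotone and bounded, so the right-hand side tends to $0$ with $r$. Thus $h(r\,\cdot)$ converges in measure on $B_1$ to a constant.

This holds for every $e$, and $H$ is symmetric and bounded. Hence $H(r\,\cdot)$ converges in $L^1(B_1)$ to a constant matrix $H_0$. By the Arzel\`a--Ascoli theorem, $(\Phi(r\,\cdot)-\Phi(0))/r$ converges uniformly to $\xi\mapsto H_0\xi$, which proves the claim. \qed

\step{Step 4: H\"older continuity of $\nabla T$.}
The next claim adapts the compactness argument of \cite{Savin}.

\claim{5} There are $\theta,\varepsilon_0\in(0,1/2)$, depending only on $n$ and $\kappa$, with the following property. Let $0<\varepsilon\le\varepsilon_0$, and let $\Phi\in\mathcal S(\varepsilon_0\varepsilon)$ be within $\varepsilon$ of an affine map on $B_1$. Then $\Phi$ is within $\theta^{3/2}\varepsilon$ of an affine map on $B_\theta$.
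\pfclaim{5} The number $\theta$ is fixed below. If no $\varepsilon_0$ works, there are counterexamples $\Phi_j\in\mathcal S(K_j)$ and affine maps $a_j$ with $\|\Phi_j-a_j\|\le\varepsilon_j$ on $B_1$, where $\varepsilon_j\to0$ and $K_j/\varepsilon_j\to0$. Passing to a subsequence, the linear parts $H_j$ of $a_j$ converge to a symmetric matrix $H$ with eigenvalues in $[1/\kappa,\kappa]$. Put $u_j:=(\Phi_j-a_j)/\varepsilon_j$.

For a unit vector $e$, use $\Psi=k(\xi)-\langle e,y-a_j(\xi)\rangle/\varepsilon_j$ in \eqref{eq:test}. It gives
\[
\mathcal P\big(\nabla^2\langle e,u_j\rangle\big)\ge-2K_j/\varepsilon_j.
\]
By (R4), a subsequence of $(u_j)$ converges locally uniformly to a map $u$ with $\|u\|\le1$.

Suppose that $k-\langle e,u\rangle$ has a strict local minimum at $\bar\xi$, and consider
\[
\Psi_j(\xi,y):=k(\xi)-\frac{\langle e,y-a_j(\xi)\rangle+\|y-a_j(\xi)\|^2}{\varepsilon_j}.
\]
On the graph of $\Phi_j$, this function differs from $k-\langle e,u_j\rangle$ by at most $\varepsilon_j$. It therefore has local minima on that graph over points $\xi_j\to\bar\xi$. With the $n\times2n$ matrices $R_j:=(-H_j\ \ I)$, inequality \eqref{eq:test} yields
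\[
\tr\big(A_j\nabla^2k(\xi_j)\big)\ge\frac2{\varepsilon_j}\tr\big(R_jM_jR_j^\top\big)-o(1).
\]
Any limit point $M$ of $(M_j)$ thus satisfies $\tr(A\nabla^2k(\bar\xi))\ge0$ and $RMR^\top=0$, where $R:=(-H\ \ I)$. The second relation gives $RM=0$, so $A=tH^{-1}$ with $t\ge t_0$.

Since $e$ is arbitrary, each component of $u$ is a viscosity solution of $\tr(H^{-1}\nabla^2\,\cdot\,)=0$. Hence $u$ is smooth, and it is within $C(n,\kappa)\theta^2$ of an affine map on $B_\theta$. Fix $\theta$ so that $C(n,\kappa)\theta^2\le\theta^{3/2}/2$. Then $\Phi_j$ is not a counterexample for large $j$. \qed

\smallskip
Consider the rescalings $T_r:=(T(\xi_0+r\,\cdot)-T(\xi_0))/r$. Along a sequence $r\to0$, they converge uniformly on $B_1$ to a member of $\mathcal S(0)$. By Claim~4, this limit is differentiable at $0$. Rescaling once more, we find $r>0$ such that $rK\le\varepsilon_0^2$ and $T_r$ is within $\varepsilon_0$ of an affine map on $B_2$.

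Now iterate Claim~5 around any $\bar\xi\in B_1$. At the scale $\theta^j$, the rescaled map belongs to $\mathcal S(\varepsilon_0^2\theta^j)$ and is within $\varepsilon_0\theta^{j/2}$ of an affine map, so the hypothesis persists. Consequently $T_r$ is within $\varepsilon_0\theta^{3j/2}$ of an affine map on $B_{\theta^j}(\bar\xi)$, for every $j$. By Campanato's criterion, $T$ is $C^{1,1/2}$ near $\xi_0$. Its Jacobian $H:=\nabla T$ is positive definite there.

\step{Step 5: Conclusion.}
Let $p=(\xi,T(\xi))$ with $\xi$ near $\xi_0$. For every $\eta>0$, the function
\[
p+s\mapsto\eta\|s\|^2-\|s_y-H(\xi)s_\xi\|^2
\]
has a local minimum on the graph of $T$ at $p$. Apply \eqref{eq:test} with the fixed matrix $M(p)$ of Claim~1, and let $\eta\to0$. As in Claim~5, we get $A=tH(\xi)^{-1}$ with $t>0$.

Put $\mathcal Lk:=\tr(H^{-1}\nabla^2k)$. Fix a unit vector $e$ and set $v:=\langle e,T\rangle$. Using $\Psi=\pm(k(\xi)-\langle e,y\rangle)$ in \eqref{eq:test}, we find that, for $k\in C^2$,
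\begin{equation}\label{eq:visc}
\begin{aligned}
\mathcal Lk&\ge-2K&&\text{at local minima of }k-v,\\
\mathcal Lk&\le2K&&\text{at local maxima of }k-v.
\end{aligned}
\end{equation}

The coefficients of $\mathcal L$ are H\"older continuous. On a small ball centered at $\xi_0$, for each integer $j\ge1$, the problem $\mathcal Lv_j=j(v_j-v)$ with boundary values $v$ therefore has a classical solution \cite[Theorem~6.13]{GT}. Apply \eqref{eq:visc} with $k=v_j$ at a positive maximum or a negative minimum of $v_j-v$. It follows that
\[
|\mathcal Lv_j|=j|v_j-v|\le2K
\]
throughout the ball. So $v_j\to v$ uniformly, and $(v_j)$ is bounded in $W^{2,2}_{\rm loc}$ by \cite[Theorem~9.11]{GT}. Hence $v\in W^{2,2}_{\rm loc}$ and $|\mathcal Lv|\le2K$ a.e.

Since $e$ is arbitrary, $H\in W^{1,2}_{\rm loc}$. Since $T$ is a gradient, $\partial_eH=\nabla^2v$. The chain rule now gives
\[
\partial_eJ=\tr(H^{-1}\partial_eH)=\mathcal Lv\qquad\text{a.e.}
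\]
Thus the continuous function $J$ is $2K$-Lipschitz near $\xi_0$. As $\xi_0\in U$ was arbitrary, (b) follows. \qed

\end{document}
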